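\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Sharp Rates for Self-Supervised Image Denoising with Denaturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-aware version of Noise2Noise estimates a clean image with $d$ pixels from $M$ sequences of $N$ noisy, progressively denatured frames. The known error bound for its Lipschitz empirical risk minimizer never falls below the noise variance. We prove a localized bound for the same estimator that implies the known one and yields consistency. For additive noise, uniformly sampled times and denaturation of bounded speed, we then show that the worst-case squared error per pixel has exact order
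$N^{-2}+\min\{N^{-2/3},(r/N)^{1/2},r\}$, where $r=\sqrt d\,M^{-1/d}$. There are no logarithmic factors, and the constants do not depend on $d$. Thus the curse of dimensionality affects the number of sequences but not the number of frames. The estimator is minimax rate optimal only for bounded $M$, whereas pooling the targets across sequences is rate optimal for all $M$ and $N$.
\end{abstract}

\section{Introduction}
Noise2Noise~\cite{n2n} trains a denoiser by regressing one noisy image on another. It requires that both images have the same clean counterpart. This fails when the specimen changes during acquisition, as it does under an electron beam. Waida et al.~\cite{waida} therefore give the acquisition time to the denoiser as an extra input, and predict the undamaged image by setting that input to zero. Their main theorem bounds the error of this prediction when the denoiser is an Empirical Risk Minimizer (ERM) over a Lipschitz class.

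Three terms of their bound do not decrease with the amount of data. The bound therefore leaves open whether the prediction converges to the clean image, and at what rate. They also ask whether the curse of dimensionality can be avoided. We answer these questions for their estimator. Our contributions are as follows.
\begin{itemize}
\item Under weaker assumptions than those of~\cite{waida}, we prove a bound with a universal constant that is localized near time zero (Theorem~\ref{thm:local}). It implies the main theorem of~\cite{waida}, and it gives consistency even for a single sequence (Corollary~\ref{cor}).
\item In the additive noise model, we determine the worst-case risk of the same estimator, jointly in the number of sequences, frames and pixels, up to constants (Theorem~\ref{thm:sharp}). The rate has four regimes.
\item As a benchmark, we compute the minimax risk and show that a small change of the loss attains it (Theorem~\ref{thm:minimax}). With $M$ sequences, the original loss misses it by a factor of order at least $\sqrt M$.
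\end{itemize}

\section{Preliminaries}
We first describe the data and then recall the existing guarantee.

\subsection{Problem Setting}
Let $U=[0,1]^d$. The unknown clean image $\bm x_0$ is fixed, and its denatured version at time $t\in[0,1]$ is $\phi_t(\bm x_0)$, where $\phi$ is unknown and $\phi_0(\bm x_0)=\bm x_0$. We observe $M$ sequences at time $t_0=0$ and at common times $\tau_1,\dots,\tau_N\in(0,1]$, whose increasing rearrangement is $t_1\le\dots\le t_N$. The frames are
\[
\bm y_{ij}=\phi_{t_i}(\bm x_0)+\bm\eps_{ij},\qquad 0\le i\le N,\quad 1\le j\le M .
\]
The initial frames $\bm u_j=\bm y_{0j}$ lie in $U$ and serve as inputs. We call the inputs and the times together the \emph{design}. A real random variable $\zeta$ is $\sigma$-sub-Gaussian if $\E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$; in particular, it is centered. Throughout, $L,\sigma>0$.

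\subsection{Background from Technical Viewpoints}
Let $\mathcal F$ consist of the maps $f:U\times[0,1]\to\mathbb R^d$ with $f(\bm0,0)=\bm0$ whose coordinates are $L$-Lipschitz in the Euclidean metric. In~\cite{waida}, $\widehat f$ minimizes
\begin{equation}\label{eq:loss}
\frac1{MN}\sum_{j=1}^M\sum_{i=1}^N\|f(\bm u_j,t_i)-\bm y_{ij}\|_2^2
\end{equation}
over $\mathcal F$, and the prediction is $\widehat{\bm x}_0=M^{-1}\sum_j\widehat f(\bm u_j,0)$. There the times are i.i.d.\ copies of $\tau$, the inputs are i.i.d.\ copies of $\bm y_0$ independent of the times, and a frame $\bm y_t$ taken at time $t$ is drawn independently, with mean $\phi_t(\bm x_0)$ and uniformly bounded norm. Theorem~1 of~\cite{waida} states that for $\delta>Me^{-N}$, with probability at least $1-4\delta$,
\begin{equation}\label{eq:old}
\|\widehat{\bm x}_0-\bm x_0\|_2^2\le C\Big(E_{\mathcal F}+G_\phi+L^2\E[\tau^2]+N^{-1/2}+\sqrt{(M\wedge N)^{-1}\log(M/\delta)}\Big).
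\end{equation}
Here $E_{\mathcal F}=\inf_{f\in\mathcal F}\E\|f(\bm y_0,\tau)-\bm y_\tau\|_2^2$ and $G_\phi=\|\E\phi_\tau(\bm x_0)-\bm x_0\|_2^2$. The constant is independent of $M,N,\delta$, but may depend on $d$.

The term $E_{\mathcal F}$ is at least $\E\|\bm y_\tau-\phi_\tau(\bm x_0)\|_2^2$, however large the class is. So~\eqref{eq:old} cannot certify that any noise has been removed. A standard excess-risk analysis meets two obstacles. The metric entropy of $\mathcal F$ at scale $\epsilon$ has order $\epsilon^{-(d+1)}$, and the prediction is made on the face $t=0$, where~\eqref{eq:loss} has no training point.

\section{Time-Aware Denoising Losses}
\subsection{Definition}
By an \emph{ERM} we mean any measurable choice of a minimizer of~\eqref{eq:loss} over $\mathcal F$. A \emph{pooled ERM} minimizes instead
\begin{equation}\label{eq:pooled}
\frac1{M^2(N+1)}\sum_{j,j'=1}^M\sum_{i=0}^N\|f(\bm u_j,t_i)-\bm y_{ij'}\|_2^2 ,
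\end{equation}
which pairs each input with the frames of all sequences. Up to an additive constant, this amounts to using the targets $M^{-1}\sum_{j'}\bm y_{ij'}$. In both cases $\widehat{\bm x}_0$ is defined as above. We state upper bounds for
\[
\Err(\widehat f)=\frac1M\sum_{j=1}^M\|\widehat f(\bm u_j,0)-\bm x_0\|_2^2\ \ge\ \|\widehat{\bm x}_0-\bm x_0\|_2^2 ,
\]
and lower bounds for the smaller quantity on the right.

\subsection{Relations to the Previous Work}
The closest work is~\cite{waida}, and we know of no later improvement of~\eqref{eq:old}. Finite-sample bounds for linear Noise2Noise without denaturation are given in~\cite{klug}; see~\cite{survey} for a survey of the area.

The ERM is a Lipschitz least squares estimator. Schmidt-Hieber and Zamolodtchikov~\cite{shz} obtain its local rates in one dimension, for a locally doubling design and a regression function whose Lipschitz constant is strictly below that of the class. Peng~\cite{peng} extends their perturbation method to all dimensions and to misspecified models. For $n$ observations in dimension $D\ge3$, the resulting sup-norm rate is $n^{-1/(2D)}$ up to logarithms. Wang~\cite{wang} shows that the worst-case integrated squared risk is then of order $n^{-1/D}$, and also finds the risk at a linear function of maximal slope. The rates in~\cite{peng,wang} concern a fixed dimension and i.i.d.\ design points with a density. They do not cover our product design, and a formal substitution would give only $N^{-1/(d+1)}$ for fixed $M$, in place of our $N^{-2/3}$.

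Our proofs use several known ideas. Testing least squares against a truncation of itself follows~\cite{shz,peng}. That a Lipschitz function of one variable becomes monotone after subtracting a linear function is the basis of~\cite{tzk}. Our lower bound shares with~\cite{wang} the idea of locally reducing a maximal slope to make room for fitting noise. Averaging before fitting is also used in~\cite{wang} to restore optimality. We use a comparison principle of the kind familiar from obstacle problems~\cite{ks}, a dyadic decomposition as in~\cite{dudley}, and a stopping-time approximation from the study of martingale variation~\cite{px}. Our comparison of optimal values before and after adding frames resembles a cavity argument~\cite{ass}.

\section{Theoretical Analysis}
We begin with a bound for arbitrary designs and denaturation, and then turn to exact rates.

\subsection{On Empirical Risk Minimizers}
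\begin{assumption}\label{as:basic}
Conditionally on the design, the following hold for $i\ge1$ and all $j$.
\begin{enumerate}
\item[\textbf{\textup{(A)}}] Every pixel of $\bm\eps_{ij}$ is $\sigma$-sub-Gaussian.
\item[\textbf{\textup{(B)}}] The vectors $\bm\eps_{1j},\dots,\bm\eps_{Nj}$ are independent.
\end{enumerate}
\end{assumption}
The setting of~\eqref{eq:old} satisfies this assumption by Hoeffding's lemma. We allow arbitrary dependence between pixels and between sequences, and the noise may depend on the signal.

For pixel $k$, let $\beta_k(t)=(|\phi_t(\bm x_0)_k-x_{0,k}|-Lt)_+$. Define
\[
A=\frac1M\sum_{j=1}^M\sum_{k=1}^d\big(|x_{0,k}|-L\|\bm u_j\|_2\big)_+^2,\qquad
B_n=\sum_{k=1}^d\ \max_{I\subset\{1,\dots,N\},\,|I|=n}\ \frac1n\sum_{i\in I}\beta_k(t_i)^2 .
\]

\begin{thm}\label{thm:local}
There is a universal constant $C$ with the following property. Under Assumption~\ref{as:basic}, for every ERM, every $n\in\{1,\dots,N\}$ and every $\delta\in(0,1)$, with conditional probability at least $1-\delta$ given the design,
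\[
\Err(\widehat f)\le C\Big(A+B_n+dL^2t_n^2+\frac{d\sigma^2\log(e/\delta)}{n}\Big).
\]
The conditional expectation of $\Err(\widehat f)$ obeys the same bound with $\log(e/\delta)$ replaced by $1$.
\end{thm}

The integer $n$ appears only in the analysis. The term $A$ is the price of the normalization $f(\bm0,0)=\bm0$. It is unavoidable, since $\Err(f)\ge A$ for every $f\in\mathcal F$, and it vanishes when $L\|\bm u_j\|_2\ge\|\bm x_0\|_\infty$ for all $j$. The term $B_n$ vanishes when $\|\phi_t(\bm x_0)-\bm x_0\|_\infty\le Lt$, even if $\phi$ is discontinuous at positive times. When both vanish and the times are uniform, $n=\lceil N^{2/3}\rceil$ gives an error of order $N^{-2/3}$ per pixel, for every $M$ and $d$.

\begin{cor}\label{cor}
Consider the setting of~\eqref{eq:old}.
\begin{enumerate}
\item[\textup{(i)}] Theorem~\ref{thm:local} with $n=\lceil N/2\rceil$ implies~\eqref{eq:old}.
\item[\textup{(ii)}] Suppose that $\phi_t(\bm x_0)\to\bm x_0$ as $t\downarrow0$, that $0$ lies in the support of $\tau$, and that $\bm y_0\ne\bm0$ almost surely. There is a sequence $L_N$, depending only on the law of $\tau$, such that every ERM with $L=L_N$ satisfies $\E\,\Err(\widehat f)\to0$ as $N\to\infty$, uniformly in $M$.
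\end{enumerate}
\end{cor}
Both results are proved in Appendix~\ref{app:local}.

\subsection{On the Exact Worst-Case Rate}
Theorem~\ref{thm:local} shows no gain from additional sequences. To quantify that gain, we consider additive noise.

\begin{assumption}\label{as:add}
The following conditions hold.
\begin{enumerate}
\item[\textbf{\textup{(C)}}] The times $\tau_i$ are i.i.d.\ uniform on $(0,1]$. The vectors $\bm\eps_{ij}$, $0\le i\le N$, $1\le j\le M$, are i.i.d., are independent of the times, and have $\sigma$-sub-Gaussian pixels.
\item[\textbf{\textup{(D)}}] $\|\phi_t(\bm x_0)-\bm x_0\|_\infty\le Lt$ for all $t\in[0,1]$.
\item[\textbf{\textup{(E)}}] Almost surely, $\bm u_j\in U$ and $L\|\bm u_j\|_2\ge\|\bm x_0\|_\infty$.
\end{enumerate}
\end{assumption}
Let $\mathcal P$ be the set of models (clean image, denaturation and noise law) satisfying Assumption~\ref{as:add}. Put
\[
d_L=\max\{3,\ 8/L+4/L^2\},\qquad r=\sqrt d\,M^{-1/d},\qquad
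\psi=N^{-2}+\min\Big\{N^{-2/3},\ \sqrt{r/N},\ r\Big\}.
\]

\begin{thm}\label{thm:sharp}
There are $c,C>0$, depending only on $L$ and $\sigma$, such that the following hold for all $M,N\ge1$ and $d\ge d_L$.
\begin{enumerate}
\item[\textup{(i)}] For every model in $\mathcal P$ and every ERM, $\E\,\Err(\widehat f)\le Cd\psi$.
\item[\textup{(ii)}] For some model in $\mathcal P$ and some ERM, $\E\|\widehat{\bm x}_0-\bm x_0\|_2^2\ge cd\psi$. Whenever $\psi\ge CN^{-2}$, this holds for every ERM, in one model with bounded noise that does not depend on $M$ or $N$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:sharp}. The number $r$ is, up to a constant, the spacing of $M$ points spread over $U$. The four regimes are:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Spacing & $r\ge N^{-1/3}$ & $N^{-1}\le r\le N^{-1/3}$ & $N^{-2}\le r\le N^{-1}$ & $r\le N^{-2}$\\
\midrule
Risk per pixel & $N^{-2/3}$ & $d^{1/4}M^{-1/(2d)}N^{-1/2}$ & $d^{1/2}M^{-1/d}$ & $N^{-2}$\\
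\bottomrule
\end{tabular}
\end{center}
Although $\widehat{\bm x}_0$ averages $M$ outputs, its worst-case rate is the same as for one sequence as long as $M\le d^{d/2}N^{d/3}$.

\subsection{On Minimax Optimality}
We finally compare $\psi$ with the best rate available to any method. Let
\[
\psi^*=\min\big\{M^{-1},\ (MN)^{-2/3}+N^{-2}\big\}.
\]
\begin{thm}\label{thm:minimax}
There are $c,C>0$, depending only on $L$ and $\sigma$, such that for all $M,N\ge1$ and $d\ge d_L$, every estimator $\widetilde{\bm x}$ satisfies $\sup_{\mathcal P}\E\|\widetilde{\bm x}-\bm x_0\|_2^2\ge cd\psi^*$, and every pooled ERM satisfies $\sup_{\mathcal P}\E\,\Err(\widehat f)\le Cd\psi^*$.
\end{thm}
The proof is in Appendix~\ref{app:minimax}. The lower bound uses classical arguments, and the floor $N^{-2}$ parallels the common-design phenomenon of~\cite{cy}. Using $r\ge M^{-1/3}$ and treating $M\ge N^2$ and $M<N^2$ separately gives $\sqrt M/2\le\psi/\psi^*\le2M$. Hence the loss~\eqref{eq:loss} is rate optimal exactly when $M$ stays bounded.

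\section{Conclusion}
We replaced the non-vanishing bound~\eqref{eq:old} by a localized one, and found the exact worst-case rate of the same estimator under additive noise. The high dimension limits what the loss~\eqref{eq:loss} gains from several sequences, and pooling removes that limitation. Some questions remain.
\begin{itemize}
\item The proof of Theorem~\ref{thm:sharp}(i) uses that the noise law is constant in time. For signal-dependent noise we have only Theorem~\ref{thm:local}.
\item The main lower bound uses denaturation of maximal speed. Slower denaturation may admit faster rates.
\item As in~\cite{waida}, the theory concerns one clean image and exact minimizers over $\mathcal F$. It does not cover trained networks or unseen images.
\end{itemize}

\appendix
\section{Proofs}
The losses and the class $\mathcal F$ decouple over pixels. Unless stated otherwise, we fix one pixel and write $x$, $Y_{ij}$, $\eps_{ij}$ and $\widehat f$ for the corresponding coordinates. Put $X_{ij}=(\bm u_j,t_i)$ and $F_{ij}=\widehat f(X_{ij})$. An array $G$ is \emph{$L$-Lipschitz} if $|G_{ij}-G_{i'j'}|\le L\|X_{ij}-X_{i'j'}\|_2$ for all pairs. For such an array, $G_{ij}-Lt_i$ is nonincreasing in $i$, and it decreases by at most $2L$ per unit time.

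For $a,b\in\mathbb R^M$, let $\ip ab_M=M^{-1}\sum_ja_jb_j$, with norm $\|\cdot\|_M$. For arrays, write $v_i=(v_{ij})_j$ and $\ip vw=\sum_{i=1}^N\ip{v_i}{w_i}_M$. For a sequence $v=(v_1,\dots,v_k)$ of numbers, let $V(v)=|v_k|+\sum_{i<k}|v_{i+1}-v_i|$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{i\le k}\zeta_iv_i\Big|\le V(v)\max_{l\le k}\Big|\sum_{i\le l}\zeta_i\Big| .
\end{equation}
For uniform times we use $\E t_n\le n/N$ and $\E t_n^2\le2n^2/N^2$.

\subsection{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor}}\label{app:local}
\begin{lem}\label{lem:test}
Let $G$ be an $L$-Lipschitz array, possibly depending on the data.
\begin{enumerate}
\item[\textup{(a)}] If $G_{ij}\ge-L\|X_{ij}\|_2$ for all $i,j$, then $\ip{Y-F}{(F-G)_+}\ge0$.
\item[\textup{(b)}] If $G_{ij}\le L\|X_{ij}\|_2$ for all $i,j$, then $\ip{Y-F}{(G-F)_+}\le0$.
\end{enumerate}
\end{lem}
\begin{proof}
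A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension~\cite{mcshane}. So the feasible fitted arrays are exactly the $L$-Lipschitz arrays $F'$ with $|F'_{ij}|\le L\|X_{ij}\|_2$. They form a closed convex set, and $F$ is the projection of $Y$ onto it. Thus $\ip{Y-F}{F'-F}\le0$ for feasible $F'$. Take $F'=F\wedge G$ in (a) and $F'=F\vee G$ in (b).
\end{proof}

The next lemma turns such an inequality into a bound at time zero. Its proof is deferred to Appendix~\ref{app:core}.

\begin{lem}\label{lem:core}
Fix $0\le t_1\le\dots\le t_N$, $n\le N$ and $p\ge1$, and let $s=\sigma\sqrt{p/n}$. Let $\beta_i\ge0$ and $a_{0j}\ge\dots\ge a_{Nj}\ge0$ be deterministic. For each $j$, let $\zeta_{1j},\dots,\zeta_{Nj}$ be independent and $\sigma$-sub-Gaussian. Let $v_{0j}\ge\dots\ge v_{Nj}$ be random, with $v_{ij}\ge a_{ij}$ and $v_{0j}-v_{ij}\le2Lt_i$. If $w=v-a$ satisfies $\ip ww\le\ip{\zeta-s+\beta}w$, then, with a universal $C$,
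\[
\big\|\,\|v_0\|_M^2\big\|_{L^p}\le C\Big(\|a_0\|_M^2+\frac1n\sum_{i=1}^N\beta_i^2+L^2t_n^2+\frac{\sigma^2p}n\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Condition on the design and fix pixel $k$. Let $\gamma$ be the $n$-th largest of the numbers $\beta_k(t_i)$, and write $\beta_i=(\beta_k(t_i)-\gamma)_+$. Since $\gamma^2+(y-\gamma)^2\le y^2$ for $y\ge\gamma$, the quantity $\gamma^2+n^{-1}\sum_i\beta_i^2$ is at most the $k$-th summand of $B_n$. With $s=\sigma\sqrt{p/n}$, define for $0\le i\le N$
\[
\ell_i=x+\gamma+s+Lt_i,\qquad v_{ij}=(F_{ij}-\ell_i)_+,\qquad a_{ij}=(-L\|X_{ij}\|_2-\ell_i)_+ .
\]
Both $v$ and $a$ are nonincreasing in $i$. Moreover $v\ge a$, $v_{0j}-v_{ij}\le2Lt_i$ and $a_{0j}\le(|x|-L\|\bm u_j\|_2)_+$.

Apply Lemma~\ref{lem:test}(a) to $G_{ij}=\ell_i+a_{ij}=\max\{\ell_i,-L\|X_{ij}\|_2\}$. Then $w=(F-G)_+$ equals $v-a$. Where $w>0$, we have $Y-F\le Y-\ell-w\le\eps-s+\beta-w$. Hence $\ip ww\le\ip{\eps-s+\beta}w$, and Lemma~\ref{lem:core} bounds $v_0$. This controls the upward error, because $(F_{0j}-x)_+\le\gamma+s+v_{0j}$. The downward error is handled by replacing $(Y,F,x)$ with $(-Y,-F,-x)$. Summing over pixels with Minkowski's inequality gives
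\[
\|\Err(\widehat f)\|_{L^p}\le C\big(A+B_n+dL^2t_n^2+d\sigma^2p/n\big).
\]
Take $p=1$ for the expectation. For the tail bound, take $p=\log(e/\delta)$ and use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) For $n=\lceil N/2\rceil$,
\begin{equation}\label{eq:avg}
B_n+dL^2t_n^2\le\frac2N\sum_{i=1}^N\big(\|\phi_{\tau_i}(\bm x_0)-\bm x_0\|_2^2+dL^2\tau_i^2\big).
\end{equation}
For $f\in\mathcal F$, put $D_f=\E\|f(\bm y_0,0)-\phi_\tau(\bm x_0)\|_2^2$. Jensen's inequality and the Lipschitz property give $\inf_fD_f\le2E_{\mathcal F}+2dL^2\E\tau^2$. Since $\bm y_0$ and $\tau$ are independent, the total variance of $\phi_\tau(\bm x_0)$ is at most $D_f$. Therefore
\[
\E\|\phi_\tau(\bm x_0)-\bm x_0\|_2^2\le D_f+G_\phi,\qquad
\E A\le\E\|f(\bm y_0,0)-\bm x_0\|_2^2\le4D_f+2G_\phi .
\]
Both $A$ and the right side of~\eqref{eq:avg} are averages of bounded i.i.d.\ variables. By Hoeffding's inequality, with probability at least $1-2\delta$ they exceed their means by at most $C\sqrt{\log(1/\delta)/(M\wedge N)}$, with $C$ independent of $M,N,\delta$. Finally, $\delta>Me^{-N}$ implies $\log(e/\delta)/N\le N^{-1/2}+\sqrt{\log(1/\delta)/N}$. So~\eqref{eq:old} holds with probability at least $1-3\delta$.

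(ii) Take $n=\lceil\sqrt N\rceil$. As $0$ is in the support of $\tau$, we have $\E t_n^2\to0$. Let $L_N=(\E t_n^2)^{-1/4}$, so that $L_N\to\infty$ and $L_N^2\E t_n^2\to0$. Dominated convergence gives $\E A\to0$. Boundedness and continuity at zero give $\sup_t\beta_k(t)\to0$ for each $k$. None of these bounds involves $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
From now on, $c$ and $C$ depend only on $L$ and $\sigma$, unless they are called universal. We need two lemmas, proved in Appendices~\ref{app:chain} and~\ref{app:obstacle}. The first measures how much noise can be fitted by an array that is Lipschitz in the input and has small variation in time.

\begin{lem}\label{lem:chain}
Let $d\ge3$, fix $\bm u_1,\dots,\bm u_M\in U$ and $\lambda\ge0$, and let $\zeta_{ij}$ $(1\le i\le k$, $1\le j\le M)$ be independent and $\sigma$-sub-Gaussian. There is a random variable $Z\ge0$ with $\|Z\|_{L^2}\le Crk\sigma\min\{1,\sigma/\lambda\}$, where $C$ is universal and $\sigma/0=\infty$, such that
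\[
\Big|\sum_{i\le k}\ip{\zeta_i}{v_i}_M\Big|\le\frac\lambda M\sum_jV(v_{\cdot j})+Z\|a\|_M
\]
for all arrays $v$ and all $a\in[0,\infty)^M$ satisfying $|v_{ij}|\le\sqrt d\,a_j$ and $|v_{ij}-v_{ij'}|\le(a_j+a_{j'})\|\bm u_j-\bm u_{j'}\|_2$.
\end{lem}

The second concerns an auxiliary problem whose data are pure noise.

\begin{lem}\label{lem:obstacle}
Let $d\ge3$ and fix the inputs. Let the times be i.i.d.\ uniform, and let $\zeta_{ij}$ be i.i.d.\ $\sigma$-sub-Gaussian variables independent of the times. Let $\mathcal W$ be the convex set of arrays $w$ such that $0\le w_{ij}\le3L\sqrt d$ and $(w_{ij}+Lt_i)$ is $L$-Lipschitz. The projection $W$ of $\zeta$ onto $\mathcal W$ satisfies $\E\|W_1\|_M^2\le C\psi$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(i)}]
Condition on the inputs. Put $\ell_i=x+Lt_i$. By (D) and (E),
\begin{equation}\label{eq:barrier}
Y_{ij}\le\ell_i+\eps_{ij},\qquad \ell_i\ge-L\|X_{ij}\|_2 .
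\end{equation}
Let $W$ be as in Lemma~\ref{lem:obstacle} with $\zeta=\eps$. We claim that $D=(F-\ell-W)_+$ vanishes. Since $F-\ell\le2L\sqrt{d+1}\le3L\sqrt d$, the array $W+D=W\vee(F-\ell)$ lies in $\mathcal W$. Hence $\ip{\eps-W}D\le0$. Lemma~\ref{lem:test}(a) with $G=\ell+W$ now gives
\[
0\le\ip{Y-F}D\le\ip{\eps-W-D}D\le-\ip DD ,
\]
which proves the claim. Consequently $(F_{0j}-x)_+\le W_{1j}+2Lt_1$, and
\begin{equation}\label{eq:upper}
\E\|(F_0-x)_+\|_M^2\le C\psi .
\end{equation}
Conditions (D) and (E) also give~\eqref{eq:barrier} for $(-Y,-F,-x,-\eps)$. Summing over both signs and all pixels completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(ii)}]
Let $\omega=\min\{\sigma,1/8\}$ and define
\[
\rho=\min\{\omega r/20,\ N^{-1/3}\},\qquad \theta=\max\{\rho,1/N\},\qquad \nu=\sqrt{N\theta},\qquad h=\sqrt{\rho/\nu}.
\]
Then $h^2=\min\{\rho,\sqrt{\rho/N}\}$, so $\psi\le N^{-2}+Ch^2$. Also $\rho\le h\le N^{-1/3}$, $\theta\le N^{-1/3}$ and $\nu\ge1$. We will choose a large constant $K\ge1$, and then a large constant $C_0\ge1$ depending on $K$. The constants $c,C$ below depend on neither.

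Suppose first that $Nh<C_0$, so that $\psi\le CC_0^2N^{-2}$. Take $\bm x_0=\frac34\bm1$, with no noise and no denaturation. Since $L\sqrt d\ge2$, the map with all coordinates equal to
\[
\min\big\{L\|\bm u\|_2,\ \tfrac34-(L\wedge\tfrac34)(t_1-t)_+\big\}
\]
belongs to $\mathcal F$ and has zero loss. Its risk is $d(L\wedge\frac34)^2\E t_1^2\ge cdN^{-2}$, as required.

Now suppose that $Nh\ge C_0$, which holds whenever $N^2\psi$ is large enough. Then $\psi\le Ch^2$. We show that every ERM has risk at least a constant times $h^2$ in each pixel.

\paragraph{Step 1: the model.}
Take $\bm x_0=\frac34\bm1$ and $\phi_t(\bm x)=\bm x+Lt\bm1$. Let the noise have independent pixels with density
\begin{equation}\label{eq:density}
q(z)=\omega^{-1}\cos^2\big(\pi z/(2\omega)\big),\qquad |z|\le\omega .
\end{equation}
The inputs lie in $[1/2,1]^d$, so $d\ge d_L$ gives $L^2\|\bm u_j\|_2^2\ge2L+1$. Therefore
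\begin{equation}\label{eq:room}
L\|(\bm u_j,t)\|_2\ge1+Lt\qquad(0\le t\le1),
\end{equation}
and the model is in $\mathcal P$. The errors $e_j(t)=\widehat f(\bm u_j,t)-x-Lt$ are nonincreasing. Put $e_{ij}=e_j(t_i)$ and $b_j=\sup_t|e_j(t)|=\max\{e_j(0),-e_j(1)\}$. Then $b_j\le3L\sqrt d$ and
\begin{equation}\label{eq:b}
\E\|b\|_M^2\le Ch^2 .
\end{equation}
Indeed, \eqref{eq:upper} controls $e_j(0)_+$. To control $(-e_j(1))_+$, repeat its proof for $(-Y,-F,-\eps)$ with $\ell_i=-x-L+L(1-t_i)$, defining $\mathcal W$ by the reversed times $1-t_i$. These times are again uniform, and~\eqref{eq:barrier} follows from~\eqref{eq:room}.

\paragraph{Step 2: a competitor that fits noise near time zero.}
Let $Q=\lceil Kh/\rho\rceil\le2Kh/\rho$ and $H=3\theta Q$. Then
\[
h\le H\le6K\max\{h,1/(Nh)\},\qquad 1\le NH\le6K\nu/h .
\]
Since $h\le N^{-1/3}\le C_0^{-1/2}$, we can choose $C_0$ so that $H\le1$ and $4LKh\le1/4$.

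For $1\le l\le Q$, let $\Lambda_l=[(3l-2)\theta,(3l-\frac32)\theta]$. Let $c_l$ be the first observation time in $\Lambda_l$, or its left endpoint if there is none. The \emph{windows} $[c_l-\rho,c_l+\rho]\subset[(3l-3)\theta,3l\theta]$ have disjoint interiors. Denote their union by $\Omega$. Let $J$ be the set of indices $j$ for which $\bm u_j$ is at distance at least $2\rho$ from all other inputs. Put
\[
\kappa_{il}=(\rho-|t_i-c_l|)_+,\qquad \Sigma_{jl}=\sum_{i\ge1}\kappa_{il}\eps_{ij},\qquad \eta_{jl}=\operatorname{sign}\Sigma_{jl},
\]
with $\operatorname{sign}0=0$, and define
\[
\xi(\bm u,t)=L\sum_{j\in J}\sum_{l\le Q}\eta_{jl}\big(\rho-\|(\bm u,t)-(\bm u_j,c_l)\|_2\big)_+,\qquad
g^0(t)=\begin{cases}L\,|\Omega\cap[t,H]|,&t\le H,\\-2L(t-H),&t\ge H.\end{cases}
\]
Set $g=g^0+\xi$ and $G=x+Lt+g$. The cones in $\xi$ live on disjoint open balls, so $\xi$ is $L$-Lipschitz. On each window $x+Lt+g^0$ is constant. Off the windows, $\xi=0$ and $G$ is a function of $t$ with slope $\pm L$. Being continuous, $G$ is thus $L$-Lipschitz. It follows that $g$ is nonincreasing in $t$. Since $g(\cdot,0)=2L\rho Q\le4LKh$ and $g(\cdot,H)=0$, we obtain $G\le1+Lt$ and $g_+=g^0_++\xi$.

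Evaluate these functions on the design, and put $w=(g-e)_+$ and $z=g_+-w$. By~\eqref{eq:room} and Lemma~\ref{lem:test}(b), $\ip\eps w\le\ip ew$. Considering the two signs of $e$ shows that $ew\le eg_+$ entrywise. Also $\E\ip\eps{g^0_+}=0$, because $g^0$ depends only on the times. Hence
\begin{equation}\label{eq:balance}
\E\ip\eps\xi\le\E\ip e{g^0_+}+\E\ip e\xi+\E\ip\eps z .
\end{equation}
We show that the left side grows like $K$, whereas the last two terms grow at most like $\sqrt K$.

\paragraph{Step 3: the left side.}
On the design, $\xi_{ij}=L\sum_l\eta_{jl}\kappa_{il}$ for $j\in J$, and $\xi_{ij}=0$ otherwise. So $\ip\eps\xi=LM^{-1}\sum_{j\in J}\sum_l|\Sigma_{jl}|$. The unit ball of $\mathbb R^d$ has volume at most $(5/\sqrt d)^d$, and the input density is at most $\omega^{-d}$. Thus
\[
\mathbb P(j\notin J)\le M\big(10\rho/(\omega\sqrt d)\big)^d=\big(10\rho/(\omega r)\big)^d\le1/2 .
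\]
The number of times in $\Lambda_l$ is binomial with mean $\nu^2/2\ge1/2$. By the Paley--Zygmund inequality, it is at least $\nu^2/4$ with probability at least $c$. On that event $\sum_i\kappa_{il}^2\ge\rho^2\nu^2/16$. Indeed, if $\theta=\rho$, each of these times has weight at least $\rho/2$; otherwise $\nu=1$ and the first of them has weight $\rho$. The inequality $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}$ shows that the mean of $|\Sigma_{jl}|$ given the design is at least $c(\sum_i\kappa_{il}^2)^{1/2}$. Since $J$ is independent of the times,
\begin{equation}\label{eq:gain}
\E\ip\eps\xi\ge cQ\rho\nu\ge cKh\nu .
\end{equation}

\paragraph{Step 4: the term $\ip e\xi$.}
For $j\in J$, the partial sums of $\xi_{ij}$ over $i$ are monotone within each window. Their largest absolute value is therefore attained at the end of a window. Given the design, the signs $(\eta_{jl})_l$ are independent and centered. Counting the times in $[(3l-3)\theta,3l\theta]$ gives $\|\sum_i\kappa_{il}\|_{L^2}\le C\rho\nu^2$. By Doob's inequality, the largest absolute partial sum has $L^2$ norm at most $C\sqrt Q\rho\nu^2$. Using $V(e_{\cdot j})\le3b_j$, \eqref{eq:abel} and~\eqref{eq:b}, we get
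\begin{equation}\label{eq:exi}
\E\ip e\xi\le Ch\sqrt Q\rho\nu^2\le C\sqrt K\,h\nu\sqrt{Nh\rho\theta}\le C\sqrt K\,h\nu .
\end{equation}

\paragraph{Step 5: the term $\ip\eps z$.}
The function $(g,e)\mapsto g_+-(g-e)_+$ is $1$-Lipschitz in each argument and is bounded in absolute value by $|e|$. When $|e|\le b_j$, its value is unchanged by clipping $g$ to $[-b_j,b_j]$. Both $e$ and the clipped $g$ are monotone in time. Consequently, on every interval of time indices,
\[
|z_{ij}|\le b_j,\qquad V(z_{\cdot j})\le5b_j,\qquad |z_{ij}-z_{ij'}|\le2L\|\bm u_j-\bm u_{j'}\|_2 .
\]
Let $I_0=\{i\ge1:t_i\le2H\}$, and let $I_m=\{i:2^mH<t_i\le2^{m+1}H\}$ for $m\ge1$. Put $\chi_{0j}=1$, and $\chi_{mj}=\mathbf 1\{b_j>L2^mh\}$ for $m\ge1$. For $m\ge1$ we have $g\le-L2^mh$ on $I_m$, so $z_{ij}=0$ there unless $\chi_{mj}=1$. By~\eqref{eq:b} and binomial moment bounds,
\[
\E\|\chi_m\|_M^2\le C4^{-m},\qquad \big\||I_m|\big\|_{L^3}\le C2^mK\nu/h .
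\]
Write $\Gamma_m=\E|\sum_{i\in I_m}\ip{\eps_i}{z_i}_M|$.

Suppose that $\rho=\omega r/20$, so that $r\le Ch^2\nu$. Apply Lemma~\ref{lem:chain} on $I_m$, given the design, with $a=3L\chi_m$ and $\lambda=2^{m/2}\sqrt K\nu$. The Cauchy--Schwarz inequality yields
\[
\Gamma_m\le C\lambda h2^{-m}+C\,\frac r\lambda\cdot\frac{2^mK\nu}h\cdot2^{-m}\le C2^{-m/2}\sqrt K\,h\nu .
\]
Otherwise $\rho=N^{-1/3}$, and then $h\nu=1$. Let $S_{mj}$ be the largest absolute partial sum of $(\eps_{ij})_{i\in I_m}$. Doob's inequality gives $\|S_{mj}\|_{L^6}\le C(2^mK\nu/h)^{1/2}$. By~\eqref{eq:abel} and H\"older's inequality with exponents $2,3,6$,
\[
\Gamma_m\le\frac5M\sum_j\E[b_j\chi_{mj}S_{mj}]\le Ch\,4^{-m/3}(2^mK\nu/h)^{1/2}=C2^{-m/6}\sqrt K\,h\nu .
\]
In either case, summing over $m$ gives
\begin{equation}\label{eq:ez}
\E\ip\eps z\le C\sqrt K\,h\nu .
\end{equation}

\paragraph{Step 6: conclusion.}
Fix $K$ so large that \eqref{eq:balance}--\eqref{eq:ez} imply $\E\ip e{g^0_+}\ge h\nu$. Let $\widehat x$ be the chosen pixel of $\widehat{\bm x}_0$. Monotonicity gives $M^{-1}\sum_je_{ij}\le\widehat x-x$ for every $i$. Also $g^0_+\le4LKh$, and $g^0_+$ vanishes outside $I_0$. Therefore
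\[
h\nu\le4LKh\,\big\||I_0|\big\|_{L^2}\|\widehat x-x\|_{L^2}\le CK^2\nu\,\|\widehat x-x\|_{L^2}.
\]
Squaring and summing over pixels proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{proof}
A pooled ERM is an ERM for the $N+1$ times $t_0,\dots,t_N$ with noise $M^{-1}\sum_{j'}\bm\eps_{ij'}$ in every sequence. This noise is independent over $i$, and its pixels are $\sigma/\sqrt M$-sub-Gaussian. Repeat the proof of Theorem~\ref{thm:local}. By (D) and (E), the quantities $a$, $\beta$ and $\gamma$ vanish. We may thus apply Lemma~\ref{lem:core} given the times alone, and the dependence between the inputs and the target at time zero is harmless. We obtain
\[
\E\,\Err(\widehat f)\le Cd\Big(\frac{n^2}{N^2}+\frac1{M(n+1)}\Big),\qquad 0\le n\le N .
\]
The choices $n=0$ and $n=\lceil N^{2/3}M^{-1/3}\rceil$ prove the upper bound.

For the lower bound, use the noise~\eqref{eq:density}. For $0<\Delta\le1/8$ and $\vartheta\in\{0,1\}^d$, let the clean image at time $t$ be $\frac34\bm1+(\Delta-Lt)_+\vartheta$. The inputs lie in $[1/2,1]^d$, so these models belong to $\mathcal P$. Shifting $q$ by $s$ gives squared Hellinger distance at most $s^2\int((\sqrt q)')^2\le Cs^2$. Let $n_\Delta=|\{i\ge1:Lt_i<\Delta\}|$, so that $\E n_\Delta\le N\Delta/L$. Condition on the times and use subadditivity over products. For two vectors $\vartheta$ differing in one coordinate, the squared Hellinger distance between the laws of the data is at most
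\[
CM\Delta^2+\E\min\{2,CM\Delta^2n_\Delta\}\le CM\Delta^2+C\min\{N\Delta,MN\Delta^3\}.
\]
This is at most $1$ for $\Delta=c\sqrt{\psi^*}$ with small $c$. Under this condition, Assouad's lemma~\cite[Theorem~2.12]{tsybakov} states that every estimator of $\vartheta$ has worst-case expected Hamming error at least $\frac d2(1-\frac{\sqrt3}2)\ge d/16$. Round each pixel of $\widetilde{\bm x}$ to the nearer of $\frac34$ and $\frac34+\Delta$. Each wrong coordinate implies a squared error of at least $\Delta^2/4$, so the worst-case risk is at least $d\Delta^2/64$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}
\begin{proof}
For $0\le k\le N$, let $R_j(k)=\max_{k\le l\le N}\sum_{k<i\le l}(\zeta_{ij}-s)\ge0$. The exponential of $2s/\sigma^2$ times these sums is a supermartingale in $l$. Its maximal inequality gives $\mathbb P(R_j(k)\ge y)\le e^{-2sy/\sigma^2}$, and hence $\|R_j(k)\|_{L^{2p}}\le p\sigma^2/s$. Let $k_j(y)=|\{i\ge1:a_{ij}>y\}|$, which is deterministic, and put
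\[
R_j=R_j(0)+\int_0^1R_j\big(k_j(a_{0j}y)\big)\,dy .
\]
Minkowski's inequality gives $\|R_j\|_{L^{2p}}\le2p\sigma^2/s$, and then $\|\,\|R\|_M^2\|_{L^p}\le4pn\sigma^2$.

By monotonicity, $\{i\ge1:a_{ij}\le y<v_{ij}\}$ is an interval of the form $(k_j(y),l]$. It is empty for $y\ge v_{0j}$, and $k_j(y)=0$ for $y\ge a_{0j}$. Integrating over $y\ge0$ gives
\[
\sum_{i\ge1}(\zeta_{ij}-s)w_{ij}\le\int_0^{v_{0j}}R_j(k_j(y))\,dy\le v_{0j}R_j .
\]
Together with the hypothesis and $2\ip\beta w\le\ip ww+\sum_i\beta_i^2$, this yields
\[
\ip ww\le\sum_i\beta_i^2+2\|v_0\|_M\|R\|_M .
\]
For $1\le i\le n$ we have $v_{0j}\le w_{ij}+a_{0j}+2Lt_n$. Squaring and averaging over these $i$ and all $j$ gives
\[
\|v_0\|_M^2\le\frac3n\sum_i\beta_i^2+\frac6n\|v_0\|_M\|R\|_M+3\|a_0\|_M^2+12L^2t_n^2 .
\]
The second term is at most $\frac12\|v_0\|_M^2+18\|R\|_M^2/n^2$. Rearrange and take $L^p$ norms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
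\begin{proof}
All constants here are universal. We first treat one sequence. Let $\zeta_1,\dots,\zeta_k$ be independent and $\varsigma$-sub-Gaussian, and let $\mu\ge0$. We claim that there is a random variable $T\ge0$ such that, for all $v\in\mathbb R^k$,
\begin{equation}\label{eq:one}
\Big|\sum_i\zeta_iv_i\Big|\le\mu V(v)+T\|v\|_\infty,\qquad \|T\|_{L^2}\le Ck\varsigma\min\{1,\varsigma/\mu\}.
\end{equation}
If $\mu\le\varsigma$, take $T=\sum_i|\zeta_i|$. Otherwise let $S_i$ be the partial sums. Set $\widetilde S_0=0$, and let $\widetilde S_i=S_i$ if $|S_i-\widetilde S_{i-1}|\ge\mu$, and $\widetilde S_i=\widetilde S_{i-1}$ if not. Put $T=\sum_i|\widetilde S_i-\widetilde S_{i-1}|$. Since $|S_i-\widetilde S_i|\le\mu$, the first inequality follows from~\eqref{eq:abel}. Every nonzero jump of $\widetilde S$ has size at least $\mu$. So $\mu T$ is at most the sum of squared increments of the martingale obtained by sampling $S$ at the successive jump times, capped at $k$. By Burkholder's square function inequality~\cite{burkholder}, this sum has $L^2$ norm at most $C\|S_k\|_{L^4}^2\le Ck\varsigma^2$. This proves~\eqref{eq:one}.

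Let $\ell_*=\lfloor d^{-1}\log_2M\rfloor$. For $0\le\ell\le\ell_*$, let $\Pi_\ell$ partition $\{1,\dots,M\}$ according to the dyadic cube of side $2^{-\ell}$ that contains $\bm u_j$. Let $\Pi_{\ell_*+1}$ consist of singletons. Writing $m=\ell_*+1-\ell$ and using $d\ge3$, we have
\begin{equation}\label{eq:cells}
2^{-\ell}\sqrt d\le2^mr,\qquad |\Pi_\ell|/M\le8\cdot2^{-3m}.
\end{equation}
Let $v^{(\ell)}$ and $a^{(\ell)}$ be obtained by averaging over $j$ within the cells of $\Pi_\ell$, with $v^{(-1)}=0$ and $a^{(-1)}=0$. Then $v$ is the sum of the arrays $D^{(\ell)}=v^{(\ell)}-v^{(\ell-1)}$. Each $D^{(\ell)}$ is constant in $j$ on the cells of $\Pi_\ell$. The hypotheses on $v$ and the convexity of $V$ give
\[
|D^{(\ell)}_{ij}|\le2^{1-\ell}\sqrt d\,\big(a_j^{(\ell)}+a_j^{(\ell-1)}\big),\qquad
\sum_jV(D^{(\ell)}_{\cdot j})\le2\sum_jV(v_{\cdot j}).
\]
For $P\in\Pi_\ell$, apply~\eqref{eq:one} to the averages $|P|^{-1}\sum_{j\in P}\zeta_{ij}$, with $\varsigma=\sigma/\sqrt{|P|}$ and $\mu_\ell=2^{-m/4}\lambda/13$. Call the resulting variable $T_{\ell,P}$. Averaging does not increase $\|a\|_M$, so the Cauchy--Schwarz inequality gives
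\[
\Big|\sum_i\ip{\zeta_i}{D_i^{(\ell)}}_M\Big|\le\frac{2\mu_\ell}M\sum_jV(v_{\cdot j})+Z_\ell\|a\|_M,\qquad
Z_\ell=2^{2-\ell}\sqrt d\,\Big(\frac1M\sum_{P\in\Pi_\ell}|P|T_{\ell,P}^2\Big)^{1/2}.
\]
By~\eqref{eq:one} and~\eqref{eq:cells},
\[
\|Z_\ell\|_{L^2}\le C\,2^{m}\,2^{-3m/2}\,2^{m/4}\,rk\sigma\min\{1,\sigma/\lambda\}.
\]
These bounds are summable over $m\ge0$, and $2\sum_\ell\mu_\ell\le\lambda$. Take $Z=\sum_\ell Z_\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:obstacle}}\label{app:obstacle}
\begin{proof}
Every array in $\mathcal W$ is nonincreasing in $i$. Suppose first that $r>N^{-1/3}$ or $N<64$, so that $\psi\ge cN^{-2/3}$. Let $n=\lceil N^{2/3}\rceil$ and $s=\sigma/\sqrt n$. Since $W\wedge s\in\mathcal W$, the array $v=(W-s)_+$ satisfies $\ip vv\le\ip{\zeta-s}v$. Apply Lemma~\ref{lem:core} given the times, with $v_0=v_1$, $p=1$, $a=0$ and $\beta=0$. This gives $\E\|W_1\|_M^2\le CN^{-2/3}$.

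Now let $r\le N^{-1/3}$ and $N\ge64$. If $r\le1/N$, set $h=\sqrt r$, $n=1$ and $\lambda=0$. Otherwise set $h=(r/N)^{1/4}$, $n=\lceil Nh\rceil\le2Nh$ and $\lambda=Nh^2$. In both cases $h^2\le\psi$ and $n\le N/2$.

For an interval $I$ of time indices, define $\mathcal W_I$ like $\mathcal W$ using only the indices in $I$. Let $k\in\{n,N-n\}$, and let $w\in\mathcal W_{[1,k]}$ be random. Then $V(w_{\cdot j})=w_{1j}\le w_{kj}+2Lt_k$. Lemma~\ref{lem:chain} with $a_j=3L$ gives
\begin{equation}\label{eq:noise}
\frac1k\,\E\sum_{i\le k}\ip{\zeta_i}{w_i}_M
\le\frac\lambda k\E\|w_k\|_M+\frac{2L\lambda}N+Cr\min\{1,1/\lambda\}
\le h\,\E\|w_k\|_M+Ch^2 .
\end{equation}
Define the optimal values
\[
\mathcal E(I)=\min_{w\in\mathcal W_I}\sum_{i\in I}\big(\|w_i\|_M^2-2\ip{\zeta_i}{w_i}_M\big)\le0 .
\]
The minimizer for $[1,N]$ is $W$. Let $W'$ be the minimizer for $[1,N-n]$. Monotonicity, $\mathcal E([1,N-n])\le0$ and~\eqref{eq:noise} give $\E\|W'_{N-n}\|_M^2\le2h\E\|W'_{N-n}\|_M+Ch^2$. Hence
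\begin{equation}\label{eq:last}
\E\|W'_{N-n}\|_M^2\le Ch^2 .
\end{equation}

We now compare deleting the first $n$ frames with appending the last $n$. Restricting $W$ to $[n+1,N]$ shows that
\begin{equation}\label{eq:delete}
\mathcal E([1,N])\ge\mathcal E([n+1,N])+\sum_{i\le n}\big(\|W_i\|_M^2-2\ip{\zeta_i}{W_i}_M\big).
\end{equation}
In the other direction, extend $W'$ to all indices by clipping
\[
\min_{i'\le N-n,\ j'}\big\{W'_{i'j'}+Lt_{i'}+L\|X_{ij}-X_{i'j'}\|_2\big\}-Lt_i
\]
to $[0,3L\sqrt d]$. The extension lies in $\mathcal W$, since adding $Lt_i$ gives the median of three $L$-Lipschitz arrays. It is independent of the noise in the last $n$ frames, and on those frames it is at most $W'_{N-n}$ by monotonicity. Therefore
\begin{equation}\label{eq:append}
\E\,\mathcal E([1,N])\le\E\,\mathcal E([1,N-n])+n\,\E\|W'_{N-n}\|_M^2 .
\end{equation}
The value $\mathcal E(I)$ depends on the times only through the consecutive gaps within $I$. Uniform spacings are exchangeable and the noise is i.i.d., so $\mathcal E([1,N-n])$ and $\mathcal E([n+1,N])$ have the same law. Their expectations cancel when we combine~\eqref{eq:delete} and~\eqref{eq:append}. With~\eqref{eq:noise} and~\eqref{eq:last}, this leaves
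\[
\E\|W_n\|_M^2\le\frac1n\sum_{i\le n}\E\|W_i\|_M^2\le2h\,\E\|W_n\|_M+Ch^2 ,
\]
and so $\E\|W_n\|_M^2\le Ch^2$. If $r\le1/N$, then $n=1$ and we are done. Otherwise use $\|W_1\|_M\le\|W_n\|_M+2Lt_n$ and $\E t_n^2\le8h^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{n2n} J.~Lehtinen, J.~Munkberg, J.~Hasselgren, S.~Laine, T.~Karras, M.~Aittala, and T.~Aila. Noise2Noise: Learning image restoration without clean data. In \emph{ICML}, 2018.
\bibitem{waida} H.~Waida, K.~Yamazaki, A.~Tokuhisa, M.~Wada, and Y.~Wada. Investigating self-supervised image denoising with denaturation. arXiv:2405.01124, 2024.
\bibitem{klug} T.~Klug, D.~Atik, and R.~Heckel. Analyzing the sample complexity of self-supervised image reconstruction methods. arXiv:2305.19079, 2023.
\bibitem{survey} J.~Tachella and M.~Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
\bibitem{shz} J.~Schmidt-Hieber and P.~Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli}, 30:1845--1877, 2024.
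\bibitem{peng} J.~Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.
\bibitem{wang} X.~Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.
\bibitem{tzk} K.~Takatsu, T.~Zhang, and A.~K. Kuchibhotla. From isotonic to Lipschitz regression: A new interpolative perspective on shape-restricted estimation. arXiv:2307.05732, 2023.
\bibitem{ks} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.
\bibitem{px} G.~Pisier and Q.~Xu. The strong $p$-variation of martingales and orthogonal series. \emph{Probab. Theory Related Fields}, 77:497--514, 1988.
\bibitem{ass} M.~Aizenman, R.~Sims, and S.~L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68:214403, 2003.
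\bibitem{cy} T.~T. Cai and M.~Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Ann. Statist.}, 39:2330--2355, 2011.
\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{burkholder} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.
\end{thebibliography}
\end{document}
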